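\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[title]{appendix}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Multipliers, Slater's Condition, and Reformulation]{Multipliers, Slater's Condition, and Reformulation in Mixed-Integer Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The convergence theory of outer approximation assumes a constraint qualification for the continuous subproblems. There are exponentially many subproblems, and the assumption is hard to check. We prove that for semidefinite representable problems it can be enforced in polynomial time, for all integer assignments at once and without solving any subproblem. Given a rational mixed-binary semidefinite program with bounded variables, we construct an extended formulation with the same binary variables. In it, every feasible subproblem has Lagrange multipliers for every linear objective in the original variables, and every infeasible subproblem has a Farkas certificate. The formulation satisfies a Lipschitz error bound, however degenerate the input is. From it we obtain a second program, with the same optimal value and the same optimal solutions, in which every subproblem and its dual satisfy Slater's condition. To our knowledge, both results are new already for continuous semidefinite programs.
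\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}
Outer approximation (OA) is a standard method for convex mixed-integer nonlinear programming. It was introduced by Duran and Grossmann \cite{DG} and developed by Fletcher and Leyffer \cite{FL}. The method alternates between a mixed-integer linear relaxation and a continuous subproblem in which the integer variables are fixed. Each subproblem supplies a cut, which in the conic version of the method is read off from a dual solution \cite{LYBV,CLV}. Many convex models can be written with linear matrix inequalities (LMIs), including those with convex quadratic, second-order cone and rational power constraints. For instance, second-order cones suffice for 217 of the 333 benchmark instances classified in \cite{LYBV}.

The convergence proofs for OA need Lagrange multipliers, and they obtain them by assuming a constraint qualification. Tamm and Kronqvist \cite{TK} recently showed how OA cycles when this assumption fails, and how a near failure raises the precision required in the subproblems. They restored finite convergence by adding extended cutting planes, provided that a constraint qualification holds at the optimal assignments. They also pointed out how difficult it is to verify such a condition for all assignments. Some assumption is unavoidable for a given formulation, since there are problems whose optimal value is not reached by any polyhedral relaxation of the convex constraints \cite{LYBV}.

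In this paper, we ask whether the assumption restricts the problem or only the way in which it is written. For problems described by rational LMIs, it restricts only the latter. Theorem~\ref{thm:multipliers} constructs, in polynomial time, an extended formulation in which ordinary Lagrange duality is exact for every assignment and every linear objective in the original variables. The unmodified conic OA algorithm cannot cycle on it. Theorem~\ref{thm:slater} constructs, also in polynomial time, a problem with the same optimal solutions in which every subproblem is strictly feasible on both the primal and the dual side. Thus Slater's condition, the assumption made in \cite{DG}, holds without loss of generality for bounded mixed-integer semidefinite programs.

Two general remedies for a missing constraint qualification are known. Facial reduction \cite{BW} replaces the semidefinite cone by its minimal face containing the feasible matrices. Finding this face requires exact solutions of auxiliary semidefinite programs (SDPs), and the face can be irrational and depends on the assignment. The methods in \cite{PFA,LMT} solve a degenerate SDP in this spirit, through an adaptive sequence of better behaved problems. The second remedy is to change the dual. Ramana \cite{R} constructed an exact dual of polynomial size, and further exact duals are given in \cite{KS,Hu}. Ramana and Freund \cite{RF} showed that the Lagrange dual of Ramana's dual has the correct optimal value. These results do not provide a formulation of the primal feasible set for which multipliers exist. Moreover, Ramana's dual is strictly feasible only in special cases \cite{P}. For mixed-integer SDPs, the effect of branching on strict feasibility is studied in \cite{GPU}. We know of no earlier polynomial-time transformation with the properties of either theorem, even without integer variables.

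Our construction makes the orthogonal projector that describes the minimal face a variable of the formulation. Ramana's technique forces this variable to take the right value, but the resulting system can itself be degenerate. We therefore add quadratic equations that determine the projector to first order, and we convert them into multipliers with a moment relaxation of degree three. Moment relaxations are due to Lasserre \cite{Las}, with matrix constraints treated in \cite{HL}, and it is known that nondegeneracy makes them exact at some degree \cite{N}. Equations that isolate a solution of a degenerate SDP were constructed from a numerical approximation in \cite{KNZ}. Singular solutions can be treated by deflation, but this may double the number of variables in each step \cite{LVZ}. To keep the size polynomial, we refine a chain of subspaces by a rule adapted from Simpson's iterated modifications of filtrations \cite{Sim}, which build on work of Langton \cite{Lan}.

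The results are theoretical. The polynomials bounding the size have high degree, and the constants in the error bound can be doubly exponential. Constraints that have no semidefinite representation, such as exponential ones, are not covered.

Section~\ref{sec:background} introduces the problem and a running example. Section~\ref{sec:CQ} discusses which constraint qualifications one can hope for. Section~\ref{sec:programs} derives the equations for the minimal face, and Section~\ref{sec:projectors} turns them into an LMI. The two reformulations are given in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}
We consider problems of the form
\begin{equation}\label{eq:P}\tag{$P$}
\begin{array}{rl}
\min & c^\top x+d^\top y\\
\text{s.t.} & A(x,y):=A_0+\sum_{i=1}^n x_iA_i+\sum_{j=1}^m y_jA_{n+j}\succeq 0,\\
& x\in\R^n,\quad y\in\{0,1\}^m.
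\end{array}
\end{equation}
The data are rational, and the $A_i$ are symmetric matrices of order $q$. The word \emph{polynomial} refers to the binary length of the data. Several LMIs and linear inequalities are combined into one LMI as diagonal blocks, and an equation is written as two inequalities. By adding a block, we may assume that the $(1,1)$ entry of $A$ is identically $1$. Integer variables with finite ranges are replaced by their binary expansions, which does not change the number of assignments. We call \eqref{eq:P} \emph{boxed} if $A$ has the diagonal blocks $B\pm x_i$ for all $i$, where $B\geq1$. Fixing $y$ gives a \emph{subproblem} with feasible set $S(y)=\{x\colon A(x,y)\succeq0\}$ and optimal value $v(y)$.

Let $M(\xi)\succeq0$ be an LMI and let $\ell$ be an affine function. We say that $M$ \emph{certifies} the inequality $\ell\geq0$ if
\[
\ell(\xi)=\langle Y,M(\xi)\rangle+\gamma\quad\text{for all }\xi,
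\]
for some real matrix $Y\succeq0$ and some $\gamma\geq0$. An equation is certified if both of its inequalities are. Nonnegative combinations of certified inequalities are certified. A feasible subproblem has a dual optimal solution with no duality gap exactly when $c^\top x+d^\top\hat y\geq v(\hat y)$ is certified by $A(\cdot,\hat y)$. A Farkas certificate is a certificate for $-1\geq0$. In either case, the conic OA algorithm adds the cut $\langle Y,A(x,y)\rangle\geq0$ to its relaxation.

We will need numbers of doubly exponential size. The following bound results from effective quantifier elimination \cite[Thm.~14.16]{BPR} and Cauchy's bound on the roots of a polynomial.

\begin{lemma}\label{lem:size}
There is an absolute constant $\kappa\in\mathbb N$ with the following property. Let a nonempty subset of $\R$ be defined by a formula of binary length at most $s\geq2$, consisting of at most two blocks of quantifiers followed by a Boolean combination of rational polynomial inequalities of degree at most two. Then the set contains a number of absolute value at most $2^{2^{K}}$, where $K=s^\kappa$.
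\end{lemma}

A condition $X\succeq0$ enters such a formula as $X=RR^\top$ with a quantified matrix $R$. Numbers of this size are produced by repeated squaring, as in \cite{PK}. For $a\in\{1/2,2\}$, consider
\begin{equation}\label{eq:squaring}
\begin{pmatrix} r_i&r_{i-1}\\ r_{i-1}&t\end{pmatrix}\succeq0\quad(i=1,\dots,K),\qquad\text{where } r_0:=at.
\end{equation}
This implies $t\geq0$ and $r_K\geq a^{2^K}t$, and $r_i=a^{2^i}t$ is a solution for every $t\geq 0$. The \emph{bound of level $K$} on a vector $\xi$ consists of \eqref{eq:squaring} with $a=1/2$, together with $r_K\leq1$ and $-t\leq\xi_i\leq t$ for all $i$. It keeps all of its variables within $2^{2^K}$ in absolute value. It can be satisfied whenever $\|\xi\|_\infty\leq2^{2^K}$, and it can be satisfied strictly whenever $\|\xi\|_\infty<2^{2^K}$.

\subsection{Running example}
The following problem is a variant of the example in \cite{TK}:
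\begin{equation}\label{eq:example}
\min\ -x-2y\quad\text{s.t.}\quad\begin{pmatrix}1&x\\x&1-y\end{pmatrix}\succeq0,\quad y\in\{0,1\}.
\end{equation}
The constraint says that $x^2\leq1-y$, so the optimal solution is $(0,1)$. For $y=1$, a certificate of $-x\geq0$ would need $Y_{11}=0$ and $Y_{12}=-1/2$, which contradicts $Y\succeq0$. Every linear inequality valid for the region $x^2\leq1-y$ is satisfied by $(x,1)$ for small $x>0$. Hence no finite number of OA cuts or extended cutting planes proves optimality.

If $\tau I$ is added to the matrix, then $(\sqrt\tau,1)$ becomes feasible. This makes the subproblem strictly feasible, but no linear penalty on $\tau$ recovers the optimal value.

\section{Constraint qualification}\label{sec:CQ}
We use three facts from conic duality.

\begin{lemma}\label{lem:duality}
\begin{enumerate}[(a)]
\item If the feasible set of an LMI is nonempty and bounded, then $\ell\geq0$ is certified for every affine $\ell$ that is positive on this set.
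\item Suppose that a system consists of linear constraints and of a block that is positive definite at some feasible point. Then every valid linear inequality is certified.
\item If a subspace of symmetric matrices contains no positive definite matrix, then some nonzero positive semidefinite matrix is orthogonal to it.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (b) and (c) are standard, see \cite{BN} and \cite[\S20]{Roc}. For (a), write the LMI as $M_0+\sum_i\xi_iM_i\succeq0$. The functions $\ell$ for which $\ell\geq 0$ is certified form a convex cone. Its dual cone is $\{(t,\xi)\colon t\geq0,\ tM_0+\sum_i\xi_iM_i\succeq0\}$, which by boundedness is the cone over the feasible set. The closure of the first cone therefore consists of all affine functions that are nonnegative on the feasible set. A positive function is an interior point of this closure, so it belongs to the cone itself.
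\end{proof}

The next two examples show what a general reformulation can aim for. It cannot rely on first finding the degenerate assignments, and it cannot give Slater's condition while preserving the feasible set.

\begin{example}\label{ex:hard}
It is coNP-hard to decide whether all feasible subproblems have multipliers. Given a subset sum instance $a^\top y=b$, put $\bar s=\|a\|_1+|b|$ and introduce one more binary variable $y_0$. Minimize $-x$ subject to
\[
a^\top y-b=s_1-s_2,\quad 0\leq s_1\leq\bar sy_0,\quad 0\leq s_2\leq\bar s(1-y_0),\quad
\begin{pmatrix}1&x\\x&s_1+s_2\end{pmatrix}\succeq0.
\]
In each feasible subproblem, $s_1+s_2=|a^\top y-b|$. If this number is positive, multipliers exist by Lemma~\ref{lem:duality}(b). If it is zero, they fail to exist as in \eqref{eq:example}.
\end{example}

\begin{example}\label{ex:irrational}
The blocks $\left(\begin{smallmatrix}2&x\\x&1\end{smallmatrix}\right)\succeq0$ and $\left(\begin{smallmatrix}x&2\\2&2x\end{smallmatrix}\right)\succeq0$ define the set $\{\sqrt2\}$. A rational system satisfying the hypothesis of Lemma~\ref{lem:duality}(b) has a rational solution, since rational points are dense in a rational polyhedron. So no such system is an extended formulation of this set.
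\end{example}

For extended formulations, we therefore ask directly that all valid inequalities be certified. This plays the role of Abadie's condition in the discussion in \cite{TK}. Slater's condition will be obtained afterwards, by admitting infeasible points at a penalty.

\section{Equations for the minimal face}\label{sec:programs}
For an assignment $y$, let
\[
L=\spn\{A(0,y),A_1,\dots,A_n\},
\]
and let $V\subset\R^q$ be the sum of the ranges of the positive semidefinite matrices in $L$. Since ranges add when such matrices are added, one of them has range $V$. This subspace describes the minimal face used in facial reduction. The aim of this section is a system of quadratic equations, independent of $y$, that has a nonsingular solution containing the orthogonal projector onto $V$.

\subsection{Subspace programs}
A \emph{subspace program} is a finite list of subspaces of Euclidean spaces. Each member is either an input or is obtained from earlier members by one of the steps
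\begin{equation}\label{eq:steps}
T=S^\perp,\qquad T=\Gamma_1S_1+\dots+\Gamma_kS_k,
\end{equation}
where the $\Gamma_i$ are fixed rational matrices. The empty sum is $\{0\}$, and matrices are treated as vectors with the trace inner product.

These steps produce rational subspaces, sums, and intersections $S\cap T=(S^\perp+T^\perp)^\perp$. For $S\subset\R^a$ and $T\subset\R^b$, they produce $S\otimes\R^b$ and $\R^a\otimes T$, and thus their intersection $S\otimes T$. For a rational bilinear map $\beta$, they therefore produce
\begin{gather*}
\beta(S,T):=\spn\{\beta(s,t)\colon s\in S,\ t\in T\},\\
\{h\colon\beta(h,S)\subset T\}=\beta^*(S,T^\perp)^\perp,
\end{gather*}
where $\langle h,\beta^*(s,t)\rangle=\langle\beta(h,s),t\rangle$. Indeed, $\beta(S,T)$ is a linear image of $S\otimes T$. Each of these \emph{derived operations} takes a program of polynomial size.

Introduce a symmetric matrix variable $P_S$ for every member $S$, and collect the entries in a vector $z$. Let $F(z)=0$ consist of $P_S^2=P_S$ for all members, and of
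\[
P_T=I-P_S,\qquad\text{respectively}\qquad (I-P_T)\Gamma_iP_{S_i}=0\quad(i=1,\dots,k),
\]
for each step \eqref{eq:steps}. These equations have degree at most two. They hold at the point $z^*$ formed by the orthogonal projectors onto the members.

To study the Jacobian $F'(z^*)$, we compute in the ring $\R[\eps]$ with $\eps^2=0$. Let $S\subset\R^a$ have projector $P$. A \emph{deformation} of $S$ is the image $\wt S\subset\R[\eps]^a$ of a symmetric idempotent matrix $P+\eps\dot P$. Setting $\eps=0$ maps $\wt S$ onto $S$, and we call this map \emph{reduction}. The \emph{trivial} deformation is $S[\eps]=S+\eps S$. It occurs only for $\dot P=0$, because it implies $\dot PP=0$, while $\dot P=\dot PP+P\dot P$. We will repeatedly use the following fact:
\begin{equation}\label{eq:nakayama}
\text{a submodule of $\wt S$ whose reduction is all of $S$ equals $\wt S$.}
\end{equation}
To see this, subtract from an element of $\wt S$ an element of the submodule with the same reduction. The difference is $\eps u$ with $u=Pu\in S$. It equals $\eps\tilde u$ for any $\tilde u$ in the submodule that reduces to $u$.

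\begin{lemma}\label{lem:deformation}
Let $F'(z^*)\dot z=0$. The deformations defined by $z^*+\eps\dot z$ are related by the same steps and derived operations over $\R[\eps]$ as the original subspaces are over $\R$. A member computed from trivially deformed inputs is trivially deformed.
\end{lemma}
\begin{proof}
The hypothesis says that $F(z^*+\eps\dot z)=0$ over $\R[\eps]$. For a symmetric idempotent $\wt P$, the image of $I-\wt P$ is the orthogonal complement of the image of $\wt P$ with respect to the standard bilinear form. This settles the first step in \eqref{eq:steps} and shows that $\wt S^{\perp\perp}=\wt S$. For the second step, the equations give $\sum_i\Gamma_i\wt S_i\subset\wt T$, and equality follows from \eqref{eq:nakayama}. The identities defining the derived operations use only $\wt S^{\perp\perp}=\wt S$ and the fact that $\wt P_S\otimes I$ commutes with $I\otimes\wt P_T$. The last statement follows by induction over the steps.
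\end{proof}

\subsection{A program that fixes the face}\label{subsec:program}
Our program has the inputs $V$ and $O_j=y_j\R\subset\R$ for $j=1,\dots,m$. It first computes $L$ from the $O_j$. This is possible because the line spanned by $(1,y)\in\R^{1+m}$ is the orthogonal complement of $\sum_j\bigl(e_jO_j^\perp+(e_0-e_j)O_j\bigr)$, and $L$ is a linear image of this line plus a rational subspace. The rest of the program is included only for the equations that it contributes.

For $S,T\subset\R^q$, write $S\cdot T=\spn\{st^\top+ts^\top\colon s\in S,\ t\in T\}$. Thus $S\cdot S$ consists of the symmetric matrices with range in $S$. For $H\in\R^{q\times q}$ and symmetric $X$, write $H*X=HX+XH^\top$.

Consider a chain $D$ of subspaces $V=D_0\subset D_1\subset\cdots$ with $D_k=W$ for $k\geq r+1$. Define
\begin{align*}
\Phi_l&=\textstyle\sum_{i+j=l}D_i\cdot D_j,\\
\T(D)&=\{H\colon HD_k\subset D_{k+1}\text{ for all }k\},\\
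\Hc(D)&=\{H\in\T(D)\colon H*(L\cap\Phi_l)\subset L+\Phi_l\text{ for all }l\}.
\end{align*}
Only $k\leq r+1$ and $l\leq2r+2$ matter here. The \emph{refinement} $D'$ of $D$ is
\begin{equation}\label{eq:refine}
D'_0=V,\qquad D'_{k+1}=D_k+\Hc(D)D'_k.
\end{equation}
Induction on $k$ gives
\begin{equation}\label{eq:interlace}
D'_k\subset D_k\subset D'_{k+1}.
\end{equation}
Hence $D'$ is a chain with $D'_k=W$ for $k\geq r+2$.

A \emph{round} starts from a subspace $W\supset V$. It forms the chains
\[
D^0=(V,W,W,\dots),\qquad D^{r+1}=(D^r)'\quad(r=0,\dots,q-1),
\]
and returns $W^+=\T(D^q)^qV$, that is, the result of applying $\T(D^q)$ to $V$ a total of $q$ times. The program performs $q$ rounds. It starts from $W=\R^q$ and replaces $W$ by $W^+$ after each round.

All of this consists of polynomially many derived operations. The list of steps, and hence $F$, can be written down without knowing $y$ or the dimension of any member. Only the solution $z^*=z^*(y)$ depends on $y$.

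\begin{example}
In \eqref{eq:example} with $y=1$, the space $L$ consists of the symmetric matrices with $X_{22}=0$, and $V=\R e_1$. The matrix $(e_1+\eps e_2)(e_1+\eps e_2)^\top$ lies in $L[\eps]$. So requiring a matrix in $L$ with range $V$ does not determine $V$ to first order. For $D=(V,\R^2,\dots)$, however, we have $\Phi_1=L$. The $(2,2)$ entry of $H*(e_1e_2^\top+e_2e_1^\top)$ is $2H_{21}$, so every $H\in\Hc(D)$ preserves $V$. One refinement gives $D'_1=V$.
\end{example}

The first lemma shows that a round makes progress. It is the only place in this section where positivity is used. If $V\subsetneq W$, then no positive semidefinite matrix in $L$ has range $W$. Lemma~\ref{lem:duality}(c), applied in $W\cdot W$, then gives a matrix
\begin{equation}\label{eq:U}
0\neq U\succeq0,\qquad U\in W\cdot W,\qquad U\perp L\cap(W\cdot W).
\end{equation}
Its kernel contains $V$ but does not contain $W$.

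\begin{lemma}\label{lem:progress}
If $V\subsetneq W$, then $D^r_r\neq W$ for $r=0,\dots,q$.
\end{lemma}
\begin{proof}
Fix $U$ as in \eqref{eq:U}. We show by induction that $D^r_r\subset\ker U$. This holds for $r=0$. Suppose that it holds for $D=D^r$.

Put $D_{-1}=\{0\}$ and $E_k=D_k\cap D_{k-1}^\perp$. Then $W=E_0\oplus\dots\oplus E_{r+1}$. The spaces $\Sy_l=\sum_{i+j=l}E_i\cdot E_j$ are mutually orthogonal, and $\Phi_l=\Sy_0\oplus\dots\oplus\Sy_l$. Let $\pi_l$ be the orthogonal projection onto $\Sy_l$, and define
\[
L_0=\textstyle\bigoplus_l\pi_l(L\cap\Phi_l).
\]
Let $G$ be the sum of the ranges of the positive semidefinite matrices in $L_0$. We have $V\subset G$, since the positive semidefinite matrices in $L$ lie in $\Phi_0=\Sy_0$.

We first show that $G\subset\ker U$. Since $D_r\subset\ker U$, the range of $U$ lies in $E_{r+1}$, so $U\in\Sy_{2r+2}$. Thus $U$ is orthogonal to the summands of $L_0$ with $l\neq2r+2$. For $X\in L\cap\Phi_{2r+2}$, we have $\langle U,\pi_{2r+2}X\rangle=\langle U,X\rangle=0$. Hence $U\perp L_0$, and $U\succeq0$ gives $G\subset\ker U$.

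Now let $H\in\Hc(D)$. For $u\in E_k$, let $Nu$ be the component of $Hu$ in $E_{k+1}$, and let $N$ vanish on $W^\perp$. Then $H-N$ maps each $D_k$ into itself. For $X\in L\cap\Phi_l$, write $H*X=X'+X''$ with $X'\in L$ and $X''\in\Phi_l$. Then $X'\in L\cap\Phi_{l+1}$, and
\[
N*\pi_lX=\pi_{l+1}(H*X)=\pi_{l+1}X'\in L_0.
\]
So $L_0$ is invariant under $X\mapsto N*X$. It is therefore invariant under the exponential of this map, $X\mapsto e^{tN}Xe^{tN^\top}$, for every $t\in\R$. The exponential preserves positive semidefiniteness, so $e^{tN}G\subset G$. Differentiating gives $NG\subset G$, and consequently
\[
H(G\cap E_k)\subset D_k+(G\cap E_{k+1}).
\]
Induction on $k$ in \eqref{eq:refine} now yields $D'_k\subset D_{k-1}+(G\cap E_k)$. In particular, $D'_{r+1}\subset D_r+G\subset\ker U$.
\end{proof}

The second lemma shows that a round preserves the triviality of the deformation.

\begin{lemma}\label{lem:round}
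Suppose that $V\neq\{0\}$ and $F'(z^*)\dot z=0$. If a round starts with $\wt V\subset\wt W=W[\eps]$, then it ends with $\wt V\subset\wt{W^+}=W^+[\eps]$. Moreover, $W^+\subset W$, and the inclusion is strict unless $W=V$.
\end{lemma}
\begin{proof}
A subspace of $\R$ has only the trivial deformation. Hence $\wt L=L[\eps]$ by Lemma~\ref{lem:deformation}. By the same lemma, \eqref{eq:refine} and \eqref{eq:interlace} hold for the deformations.

Say that $H\in\R^{q\times q}$ \emph{represents} a nested sequence of deformations if $\wt S=(I+\eps H)S[\eps]$ for each of its members. Such a matrix always exists. Choose a basis of $\R^q$ adapted to the sequence. If a basis vector $u$ first occurs in $S$, choose $u+\eps u'\in\wt S$ and set $Hu=u'$. Then apply \eqref{eq:nakayama}. The difference of two representing matrices maps each member $S$ into itself.

We claim that every matrix representing $\wt{D^r}$ belongs to $\T(D^r)$. For $r=0$, this follows from $\wt W=W[\eps]$. Suppose that it holds for $D=D^r$. Let $H$ represent the merged sequence
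\[
\wt{D'_0}\subset\wt{D_0}\subset\wt{D'_1}\subset\wt{D_1}\subset\cdots.
\]
Then $H\in\T(D)$, and $\wt\Phi_l$ is the image of $\Phi_l[\eps]$ under $X\mapsto X+\eps H*X$. Since $L\cap\Phi_l$ is a member of the program, $\wt L\cap\wt\Phi_l$ is a deformation of it. Thus each $X\in L\cap\Phi_l$ is the reduction of some $X+\eps X'\in\wt L\cap\wt\Phi_l$. This means that $X'\in L$ and $X'-H*X\in\Phi_l$. It follows that $H\in\Hc(D)$, and \eqref{eq:refine} gives $HD'_k\subset D'_{k+1}$. Any other matrix representing $\wt{D'}$ differs from $H$ by one that preserves each $D'_k$. The claim follows.

Now let $D=D^q$. If $V\neq W$, then $D_q\neq W$ by Lemma~\ref{lem:progress}, so $D_0,\dots,D_q$ all have dimension less than $q$. If $V=W$, they are all equal. In both cases there is a smallest $k<q$ with $D_k=D_{k+1}$, and $D_k\neq W$ unless $W=V$.

For each $j\leq k$, there is a unit vector $e\in D_j$ orthogonal to $D_{j-1}$. The matrices $ue^\top$ with $u\in D_{j+1}$ belong to $\T(D)$, so $\T(D)D_j=D_{j+1}$. Hence $W^+=D_k$.

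By \eqref{eq:nakayama}, $\wt D_{k+1}=\wt D_k$. So $\wt D_k$ contains $\wt V$ and is invariant under the deformation of $\T(D)$. It therefore contains $\wt{W^+}$, and equality follows from \eqref{eq:nakayama}. If $H$ represents $\wt D$, the claim gives $HD_k\subset D_k$. Hence $\wt{W^+}=\wt D_k=D_k[\eps]$.
\end{proof}

\begin{lemma}\label{lem:nonsingular}
For every $y\in\{0,1\}^m$, the Jacobian $F'(z^*(y))$ is injective.
\end{lemma}
\begin{proof}
Let $F'(z^*)\dot z=0$. If $V=\{0\}$, its deformation is trivial. Otherwise Lemma~\ref{lem:round} applies to every round, since $\R^q$ has only the trivial deformation. After $q$ rounds we have $W=V$ and $\wt V\subset V[\eps]$, so $\wt V=V[\eps]$. All inputs are thus trivially deformed, and Lemma~\ref{lem:deformation} gives $\dot z=0$.
\end{proof}

\section{Certified projectors}\label{sec:projectors}
The equations $F(z)=0$ are not convex, and they have solutions other than $z^*(y)$. We now construct an LMI that singles out $z^*(y)$, and then use the equations to obtain certificates. Let $b_j=P_{O_j}$, which is one of the coordinates of $z$.

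\begin{lemma}\label{lem:pin}
One can construct in polynomial time a rational LMI $M(\xi)\succeq0$, in variables $\xi$ that include $z$, with the following property. For every $y\in\{0,1\}^m$, the set $\{\xi\colon M(\xi)\succeq0,\ b=y\}$ is nonempty and bounded, and $z=z^*(y)$ on this set.
\end{lemma}
\begin{proof}
As in \cite{R}, we use that for $X\succeq0$,
\[
u\in\range X\iff\begin{pmatrix}t&u^\top\\u&X\end{pmatrix}\succeq0\text{ for some }t.
\]
Once $P_S$ has been forced to equal the projector onto $S$, the choices $X=P_S$ and $X=I-P_S$ express the conditions $u\in S$ and $u\in S^\perp$. Conversely, suppose that membership in $T$ and in $T^\perp$ can be expressed. Then the conditions $P_Te\in T$ and $e-P_Te\in T^\perp$, for each coordinate vector $e$, force $P_T$ to equal the projector onto $T$.

We treat the members in order, placing $V$ immediately after $L$ and using new auxiliary variables for each condition. The inputs $O_j$ are fixed by $b=y$. For $T=S^\perp$, impose $P_T=I-P_S$. For $T=\sum_i\Gamma_iS_i$, we have $u\in T$ if and only if $u=\sum_i\Gamma_is_i$ with $s_i\in S_i$. We have $u\in T^\perp$ if and only if $\Gamma_i^\top u\in S_i^\perp$ for all $i$.

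It remains to treat $V$. We have $u\in V$ if and only if $u\in\range X$ for some $X\in L$ with $X\succeq0$. For $V^\perp$ we use Ramana's system \cite{R}: $u\in V^\perp$ if and only if there are matrices $U_i\succeq0$ and $R_i$, with $U_0=0$, such that
\[
U_i+R_i+R_i^\top\in L^\perp,\quad \range R_i\subset\range U_{i-1}\quad(i=1,\dots,q),\quad u\in\range U_q.
\]
We recall the proof. Let $X\in L$ with $X\succeq0$. If $XU_{i-1}=0$, then $XR_i=0$, so $\langle X,U_i\rangle=0$ and $XU_i=0$. Hence $\range U_q\subset V^\perp$. Conversely, given $U_{i-1}$ with kernel $W\supset V$, put $U_i=U_{i-1}+U$. Here $U$ is as in \eqref{eq:U} if $W\neq V$, and $U=0$ otherwise. Then $U_i$ is orthogonal to $L\cap(W\cdot W)$. So it is the sum of a symmetric matrix in $L^\perp$ and a symmetric matrix orthogonal to $W\cdot W$. The latter has the form $-R_i-R_i^\top$ with $\range R_i\subset W^\perp=\range U_{i-1}$. The kernel shrinks in each step until it equals $V$, so $\range U_q=V^\perp$.

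The system constructed so far has polynomial size. For each binary $y$, it is solvable with $b=y$ and forces $z=z^*(y)$. Apply Lemma~\ref{lem:size} to the set of all $t$ for which such a solution of maximum norm at most $t$ exists. This gives a polynomially bounded $K$, independent of $y$, such that adding the bound of level $K$ on all variables preserves solvability.
\end{proof}

We include a constant block $1$ in $M$, so that the term $\gamma$ in a certificate can be absorbed in $Y$. Let $\Lambda$ be a linear functional on the polynomials of degree at most three in $\xi$. We regard its values on the monomials as variables, and we apply it to matrices entrywise. With $\bar z=(1,z)$, consider the system
\begin{equation}\label{eq:moments}
\begin{gathered}
\Lambda\bigl(\bar z\bar z^\top\otimes M(\xi)\bigr)\succeq0,\qquad \Lambda\bigl(F(z)\bar z^\top\bigr)=0,\\
\bigl|\Lambda(b_j\bar z\bar z^\top)\bigr|\leq By_j,\qquad\bigl|\Lambda((1-b_j)\bar z\bar z^\top)\bigr|\leq B(1-y_j)\qquad(j=1,\dots,m).
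\end{gathered}
\end{equation}
The second line is meant entrywise and is absent if $m=0$. This is a rational LMI of polynomial size in $(\Lambda,y)$.

\begin{lemma}\label{lem:moments}
Fix $y\in\{0,1\}^m$. The system \eqref{eq:moments} certifies $\Lambda(z)=\Lambda(1)z^*(y)$. It has a solution with $\Lambda(1)=\lambda$ for every $\lambda\in[0,B]$, and for every $\lambda\geq0$ if $m=0$.
\end{lemma}
\begin{proof}
For the second statement, take $\lambda$ times the evaluation at a point $\xi$ from Lemma~\ref{lem:pin}. The entries of projectors are at most $1$ in absolute value, so \eqref{eq:moments} holds.

For the first statement, put $u=z-z^*(y)$. Since $F$ is quadratic, Lemma~\ref{lem:nonsingular} gives polynomial identities
\begin{equation}\label{eq:inverse}
u_i=\textstyle\sum_a h_{ia}F_a(z)+Q_i(u),
\end{equation}
where $(h_{ia})$ is a left inverse of the Jacobian and the $Q_i$ are quadratic forms. Let $C_0$ be the sum of the absolute values of all coefficients of the $Q_i$. Choose $\rho>0$ with $C_0\rho\leq1/2$.

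By Lemmas \ref{lem:pin} and \ref{lem:duality}(a), for each $k$ and each sign there is an identity
\[
\rho\pm u_k=\langle Y,M(\xi)\rangle+\textstyle\sum_j\mu_j(b_j-y_j),\qquad Y\succeq0.
\]
Let $p=g^\top\bar z$ be any affine function of $z$. Multiplying by $p^2$ and applying $\Lambda$ gives
\[
\Lambda\bigl(p^2(\rho\pm u_k)\bigr)=\bigl\langle gg^\top\otimes Y,\Lambda(\bar z\bar z^\top\otimes M)\bigr\rangle+\textstyle\sum_j\mu_j\Lambda\bigl((b_j-y_j)p^2\bigr).
\]
Since $y_j$ is $0$ or $1$, the second line of \eqref{eq:moments} certifies $\Lambda((b_j-y_j)p^2)=0$. Hence the inequalities
\begin{equation}\label{eq:local}
\pm\Lambda(p^2u_k)\leq\rho\Lambda(p^2)
\end{equation}
are certified, and so is their consequence $\Lambda(p^2)\geq0$. Every relation in the rest of the proof is a nonnegative combination of these inequalities and of both signs of the equations in \eqref{eq:moments}. It is therefore certified as well.

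Put $\sigma=\sum_i\Lambda(u_i^2)$. From $4u_iu_j=(u_i+u_j)^2-(u_i-u_j)^2$ and \eqref{eq:local}, we get
\[
\pm\Lambda(u_iu_ju_k)\leq\tfrac\rho2\Lambda(u_i^2+u_j^2)\leq\rho\sigma.
\]
Multiply \eqref{eq:inverse} by $u_i$, apply $\Lambda$, and sum over $i$. The terms containing $F_a$ vanish, so
\[
\sigma=\textstyle\sum_i\Lambda\bigl(u_iQ_i(u)\bigr)\leq C_0\rho\sigma\leq\sigma/2.
\]
Thus $\sigma\leq0$. It follows that $\pm\Lambda(u_iu_j)\leq\frac12\Lambda(u_i^2+u_j^2)\leq\sigma\leq0$ for all $i$ and $j$. Applying $\Lambda$ to \eqref{eq:inverse} finally gives $\Lambda(u_i)=\Lambda(Q_i(u))=0$.
\end{proof}

The quantities $z^*(y)$, $h_{ia}$ and $\rho$ occur only in the certificates. They are not needed to write down \eqref{eq:moments}.

\section{Two reformulations}\label{sec:theory}
We can now prove the main results. The first preserves the feasible set and provides multipliers. The second preserves the optimal solutions and provides strict feasibility.

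\subsection{Multipliers for every integer assignment}

\begin{theorem}\label{thm:multipliers}
Suppose that \eqref{eq:P} is boxed or that $m=0$. One can construct in polynomial time a rational LMI $\widehat A(x,y,w)\succeq0$, with additional continuous variables $w$, such that the following holds for every $\hat y\in\{0,1\}^m$.
\begin{enumerate}[(i)]
\item $S(\hat y)=\{x\colon\widehat A(x,\hat y,w)\succeq0\text{ for some }w\}$.
\item If $S(\hat y)\neq\varnothing$, then $\widehat A(\cdot,\hat y,\cdot)$ certifies every linear inequality in $x$ that is valid for $S(\hat y)$.
\item If $S(\hat y)=\varnothing$, then $\widehat A(\cdot,\hat y,\cdot)$ certifies $-1\geq0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $(\zeta_0,\dots,\zeta_{n+m})=(1,x,y)$, so that $A(x,y)=\sum_i\zeta_iA_i$. For each $i$, introduce two functionals $\Lambda_i^+$ and $\Lambda_i^-$, and let $w$ collect them. The LMI $\widehat A\succeq0$ consists of a copy of \eqref{eq:moments} for each functional, together with
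\begin{equation}\label{eq:lift}
\begin{gathered}
A(x,y)\succeq0,\qquad \Lambda_i^+(1)-\Lambda_i^-(1)=\zeta_i\quad(i=0,\dots,n+m),\\
A(x,y)=\textstyle\sum_iA_i\bigl(\Lambda_i^+(P_V)-\Lambda_i^-(P_V)\bigr).
\end{gathered}
\end{equation}
Fix $y=\hat y$, and let $P$ be the projector onto the corresponding subspace $V$. By Lemma~\ref{lem:moments}, the equations $\Lambda_i^+(P_V)-\Lambda_i^-(P_V)=\zeta_iP$ are certified. Hence so is
\begin{equation}\label{eq:face}
A(x,\hat y)=A(x,\hat y)P.
\end{equation}

For (i), one inclusion follows from the first constraint in \eqref{eq:lift}. Conversely, let $x\in S(\hat y)$. By Lemma~\ref{lem:moments}, we can choose solutions of \eqref{eq:moments} with $\Lambda_i^\pm(1)=\max\{\pm\zeta_i,0\}$. The last constraint in \eqref{eq:lift} then becomes \eqref{eq:face}. It holds because $A(x,\hat y)$ is a positive semidefinite matrix in $L$.

For (iii), note that a matrix $tA(0,\hat y)+\sum_{i=1}^nx_iA_i$ in $L$ has $(1,1)$ entry $t$. If it is positive semidefinite and $t>0$, then $x/t\in S(\hat y)$. So if $S(\hat y)$ is empty, every positive semidefinite matrix in $L$ has a zero first row, and $Pe_1=0$. The $(1,1)$ entry of the certified equation \eqref{eq:face} then reads $1=0$.

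For (ii), take a positive semidefinite matrix in $L$ with range $V$. Add a feasible matrix $A(x,\hat y)$ to it and divide by the $(1,1)$ entry. This gives $x^\circ\in S(\hat y)$ with $\range A(x^\circ,\hat y)=V$. Let the columns of $Z$ form an orthonormal basis of $V$. Then $S(\hat y)$ is defined by the linear equations \eqref{eq:face} and by
\begin{equation}\label{eq:reduced}
Z^\top A(x,\hat y)Z\succeq0,
\end{equation}
and this block is positive definite at $x^\circ$. Let $\ell\geq0$ be valid for $S(\hat y)$. By Lemma~\ref{lem:duality}(b), $\ell$ is the sum of a term $\langle ZYZ^\top,A(x,\hat y)\rangle$ with $Y\succeq0$, a linear combination of the equations \eqref{eq:face}, and a nonnegative constant. The nonnegativity of each of these is certified by $\widehat A$.
\end{proof}

\begin{remark}
For $m=0$, no boundedness is assumed. Every rational SDP with a finite optimal value thus has a formulation, computable in polynomial time, whose ordinary dual has the same value and attains it. The primal value is attained whenever it is attained in the original problem. We make no claim about objectives that involve $w$.
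\end{remark}

\begin{corollary}\label{cor:OA}
Let \eqref{eq:P} be boxed. Applied to the formulation $\widehat A\succeq0$, with the bounds on $x$ kept in the linear relaxation and with exact subproblem solutions, the conic OA algorithm terminates and solves no subproblem twice.
\end{corollary}
\begin{proof}
If the subproblem for $\hat y$ is infeasible, the cut from Theorem~\ref{thm:multipliers}(iii) excludes $\hat y$. If it is feasible, its dual attains $v(\hat y)$ by part (ii). At $y=\hat y$, the cut from any dual optimal solution reads $c^\top x+d^\top\hat y\geq v(\hat y)$. So if the relaxation returns $\hat y$ again, its value is at least the current upper bound, and the algorithm stops.
\end{proof}

Finite termination alone could also be forced with no-good cuts. The content of the corollary is that the dual solutions used by the unmodified algorithm always exist.

\subsection{Slater's condition for every integer assignment}
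A point that violates a degenerate LMI by $\tau$ can be at distance of order $\tau^{1/2^k}$ from the feasible set, where $k$ is the singularity degree \cite{St}. The next lemma shows that in the new formulation the exponent is always $1$.

\begin{lemma}\label{lem:error}
Let \eqref{eq:P} be boxed. One can compute in polynomial time a polynomially bounded $K_1$ such that $C=2^{2^{K_1}}$ has the following property. Suppose that $\hat y\in\{0,1\}^m$, $\tau\geq0$ and $\widehat A(x,\hat y,w)+\tau I\succeq0$. If $S(\hat y)\neq\varnothing$, then $\|x-\bar x\|_\infty\leq C\tau$ for some $\bar x\in S(\hat y)$. If $S(\hat y)=\varnothing$, then $C\tau\geq1$.
\end{lemma}
\begin{proof}
Fix $\hat y$. We first show that some finite $C$ works. If $\ell=\langle Y,\widehat A\rangle+\gamma$ is a certificate, then $\ell\geq-\tau\tr Y$ at the given point. For empty $S(\hat y)$, Theorem~\ref{thm:multipliers}(iii) therefore gives $\tau\tr Y\geq1$.

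Let $S(\hat y)$ be nonempty. The certified equations \eqref{eq:face} are violated by $O(\tau)$, with a constant independent of $x$, $w$ and $\tau$. They form a consistent linear system, so they have an exact solution $x'$ with $\|x-x'\|_\infty=O(\tau)$. Since $A(x,\hat y)+\tau I\succeq0$, we have $Z^\top A(x',\hat y)Z\succeq-C_1\tau I$ for a constant $C_1$. Let $\mu>0$ be the smallest eigenvalue of $Z^\top A(x^\circ,\hat y)Z$. The point
\[
\bar x=\frac{\mu x'+C_1\tau x^\circ}{\mu+C_1\tau}
\]
satisfies \eqref{eq:face} and \eqref{eq:reduced}, so $\bar x\in S(\hat y)$. Furthermore,
\[
\|x'-\bar x\|_\infty=\frac{C_1\tau}{\mu}\|\bar x-x^\circ\|_\infty\leq\frac{2BC_1}{\mu}\tau.
\]

In both cases, the set of valid constants $C$ is nonempty and contains every number larger than one of its elements. It is defined by a formula as in Lemma~\ref{lem:size}, with a universal block for $(x,w,\tau)$ and an existential block for $\bar x$, each including the factor of a semidefinite matrix. The length of this formula has a polynomial bound that is independent of $\hat y$. Lemma~\ref{lem:size} now gives $K_1$.
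\end{proof}

A linear error bound makes a linear penalty exact, and \eqref{eq:squaring} supplies a sufficiently large penalty parameter. Put $\bar f=B\|c\|_1+\|d\|_1$, so that $|c^\top x+d^\top y|\leq\bar f$ on the feasible set of \eqref{eq:P}.

\begin{theorem}\label{thm:slater}
Let \eqref{eq:P} be boxed. One can construct in polynomial time a rational problem
\begin{equation}\label{eq:Pprime}\tag{$P'$}
\min\ c^\top x+d^\top y+r\quad\text{s.t.}\quad A'(x,y,r,w')\succeq0,\quad y\in\{0,1\}^m,
\end{equation}
whose subproblem has the following properties for every $\hat y\in\{0,1\}^m$.
\begin{enumerate}[(i)]
\item Its feasible set is compact and contains a point with $A'\succ0$. Its dual has a positive definite feasible solution.
\item If $S(\hat y)\neq\varnothing$, its optimal value is $v(\hat y)$. The $x$-components of its optimal solutions are exactly the optimal solutions of the original subproblem.
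\item If $S(\hat y)=\varnothing$, its optimal value is greater than $\bar f+1$.
\end{enumerate}
In particular, \eqref{eq:P} is feasible if and only if the value of \eqref{eq:Pprime} is at most $\bar f$. In that case, the two problems have the same optimal value and the same optimal pairs $(x,y)$.
\end{theorem}
\begin{proof}
Let $C$ be as in Lemma~\ref{lem:error}. Choose a polynomially bounded $K_2\geq1$ with
\[
\Omega:=2^{2^{K_2}}>C\bigl(\|c\|_1+2\bar f+1\bigr).
\]
Introduce a variable $\tau$ and impose $\widehat A(x,y,w)+\tau I\succeq0$. Impose also \eqref{eq:squaring} with $a=2$, $t=\tau$ and $K=K_2$, and let $r=r_{K_2}$. Then $\tau\geq0$ and $r\geq\Omega\tau$ at every feasible point.

Suppose that $S(\hat y)\neq\varnothing$. By Lemma~\ref{lem:error}, every feasible point has objective value at least
\[
v(\hat y)+(\Omega-C\|c\|_1)\tau.
\]
This exceeds $v(\hat y)$ if $\tau>0$. If $\tau=0$, then $x\in S(\hat y)$ and $r\geq0$. Conversely, every $x\in S(\hat y)$ extends to a feasible point with $\tau=r_1=\dots=r_{K_2}=0$. This proves (ii).

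Suppose that $S(\hat y)=\varnothing$. Then $\tau\geq1/C$ and $|x_i|\leq B+\tau$ at every feasible point. The objective value is therefore at least
\[
-\bar f+(\Omega-\|c\|_1)\tau\geq-\bar f+(\Omega-\|c\|_1)/C>\bar f+1,
\]
which proves (iii).

For every $\hat y$, all blocks are positive definite at the point
\[
x=0,\quad w=0,\quad \tau=1+\|\widehat A(0,\hat y,0)\|_2,\quad r_i=2^{3^i}\tau.
\]
The extensions of the points of $S(\hat y)$ can be taken from the proof of Lemma~\ref{lem:moments}. Each coordinate of $w$ is then at most $B$ times a monomial of degree at most three in variables bounded as in Lemma~\ref{lem:pin}. So there is a polynomially bounded $K_3$ such that all of these points have maximum norm less than $2^{2^{K_3}}$. Add the bound of level $K_3$ on all continuous variables, and call the resulting matrix $A'$. This preserves (ii), (iii) and strict feasibility, and it makes the feasible set compact.

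Finally, for a large constant $\theta$, the function $c^\top x+r+\theta-\tr A'$ is positive on the feasible set of the subproblem. By Lemma~\ref{lem:duality}(a), it equals $\langle Y,A'\rangle+\gamma$ for some $Y\succeq0$. Then $Y+I$ is a positive definite dual feasible solution.
\end{proof}

For $m=0$, the theorem can be compared with \cite{LMT}, where an oracle is assumed that solves SDPs satisfying Slater's condition on both sides. There, an arbitrary real SDP is solved by a sequence of adaptive calls to the oracle. For a boxed rational SDP, Theorem~\ref{thm:slater} shows that one call decides feasibility and yields an optimal solution if there is one.

\begin{remark}
The theorem removes degeneracy, but it does not remove the need for high precision discussed in \cite{TK}. By (ii) and (iii), approximating the value of \eqref{eq:Pprime} to within $1/2$ decides whether \eqref{eq:P} is feasible. Suppose that the feasible set of \eqref{eq:Pprime} always had inner and outer radii of polynomial bit length. The ellipsoid method would then decide the feasibility of boxed LMIs in polynomial time. This would include the problem of comparing a sum of square roots with an integer.
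\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have shown that, for bounded problems described by rational LMIs, the constraint qualification assumed in outer approximation can be obtained by reformulation. Deciding whether it holds for all assignments is coNP-hard, but enforcing it for all assignments takes polynomial time. Theorem~\ref{thm:multipliers} gives multipliers while preserving the feasible set, and Theorem~\ref{thm:slater} gives Slater's condition while preserving the optimal solutions. Example~\ref{ex:irrational} shows that Slater's condition and the feasible set cannot be had together.

Three questions remain open. The first is whether a second-order cone problem can be reformulated in this way using only second-order cones, as is possible for exact duals \cite{Hu}. The second is whether general integer variables can be kept without binary expansion. The third is whether a similar result holds for exponential cones, for which our algebraic arguments do not apply.

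\begin{appendices}
\section{The reformulation algorithm}
The construction is summarized below. Each step only writes down variables and constraints.
\begin{enumerate}[1.]
\item List the steps of the subspace program in Subsection~\ref{subsec:program}, and form its equations $F(z)=0$.
\item Form the bounded LMI $M(\xi)\succeq0$ of Lemma~\ref{lem:pin}.
\item Take two copies of \eqref{eq:moments} for each coordinate of $(1,x,y)$, and link them by \eqref{eq:lift}. This gives the formulation $\widehat A\succeq0$ of Theorem~\ref{thm:multipliers}.
\item Replace $\widehat A$ by $\widehat A+\tau I$, add the penalty \eqref{eq:squaring} of length $K_2$, and add the bound of level $K_3$. This gives the problem \eqref{eq:Pprime} of Theorem~\ref{thm:slater}.
\end{enumerate}
\end{appendices}

\end{document}
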